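\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{\it Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hl}{\mathbb{H}^{l}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\conv}{\overline{\mathrm{conv}}}
\newenvironment{proof}[1][Proof]{\noindent{#1.}\quad}{\hfill$\square$\bigskip}

\begin{document}

\title{The sharp smoothness exponent for backward stochastic Volterra integral equations with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how smooth the components $q(t,s)$, $r(t,s,\zeta)$, $t\le s$, of a scalar backward stochastic Volterra integral equation (BSVIE) with jumps are in $t$, for fixed $s,\zeta,\omega$. The free term is any $C^3$ random function whose norm has all moments. The driver is a deterministic Lipschitz function with $\alpha$-H\"older gradient. It depends on $r$ through one integral and satisfies the usual comparison condition.\newline
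- For $1/3<\alpha\le1$ we prove that $q$ and $r$ are $C^\sigma$ for all $\sigma<\sigma_\alpha$, where $\sigma_\alpha>1$ is the larger root of $(1+\alpha-\sigma)(2\sigma+1)=1$.\newline
- This exponent cannot be raised. Differentiability can fail for every $\alpha<1/3$. With the driver $\sin q$ and a $C^\infty$ free term, the exponent can be exactly $(3+\sqrt{17})/4$.\newline
- For random drivers the sharp exponent is $\alpha+1/2$.\newline
Up to the endpoint cases, this answers for such equations a question of Agram, \O ksendal and Yakhlef.
\end{abstract}

\section{Introduction}

Backward stochastic Volterra integral equations (BSVIE) serve as adjoint equations for controlled systems with memory, and as models of recursive utility; see Yong \cite{Y} and Agram \textit{et al} \cite{AOY}. We study the scalar equation
\begin{equation}\label{bsvie}
\begin{split}
p(t)={}&F(t)+\int_t^T g\big(t,s,X(s),p(s),Z(t,s)\big)ds\\
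&-\int_t^T q(t,s)dB(s)-\int_t^T\!\!\int_{\R_0} r(t,s,\zeta)\tilde N(ds,d\zeta);\qquad t\in[0,T],
\end{split}
\end{equation}
in which
\[
Z(t,s)=\Big(q(t,s),\int_{\R_0}r(t,s,\zeta)\gamma(\zeta)\nu(d\zeta)\Big).
\]
The noise consists of a Brownian motion $B$ and an independent compensated Poisson measure $\tilde N$ with L\'evy measure $\nu$ on $\R_0=\R\setminus\{0\}$. The finite dimensional process $X$ is given and need not be Markov.

The maximum principles of \cite{AOY} are obtained by writing a BSVIE in differential form. To do so, the authors assume that
\begin{equation}\label{A2}
t\mapsto q(t,s)\text{ and }t\mapsto r(t,s,\zeta)\text{ are }C^1\text{ for all }s,\zeta,\omega,
\end{equation}
with square integrable derivatives. They leave open how much smoothness solutions of general BSVIEs have. We answer this question for \eqref{bsvie}. Put
\[
\sigma_\alpha=\frac{2\alpha+1+\sqrt{(2\alpha+3)^2-8}}{4},\qquad\text{so that}\qquad\sigma_{1/3}=1,\quad\sigma_1=\frac{3+\sqrt{17}}4=1.78\ldots
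\]
Let $\|F\|_{C^3}$ and $\int_0^T|X|^2ds$ have all moments. Let $g$ be deterministic, Lipschitz in the unknowns, with $\alpha$-H\"older gradient, and let it satisfy the comparison condition for jumps (Assumptions H1--H3 below). If $1/3<\alpha\le1$, then $q$ and $r$ are $C^\sigma$ in $t$ for every $\sigma<\sigma_\alpha$, and \eqref{A2} holds (Theorem \ref{main}). For every $\alpha\in(0,1]$ there is an equation of this class whose solution is not $C^\sigma$ for any $\sigma>\sigma_\alpha$ (Theorem \ref{sharp}). Thus $1/3$ is the threshold for \eqref{A2}. The example for $\alpha=1$ has $C^\infty$ data, so more smoothness of the data does not help. For random drivers the two numbers $1/3$ and $\sigma_1$ become $1/2$ and $3/2$ (Theorem \ref{random}).

The closest earlier result is due to Hu and \O ksendal \cite{HO}, who verify \eqref{A2} for a class of linear equations by solving them. For nonlinear Brownian equations, Hamaguchi \cite{H} differentiates $q$ in $t$ in an integral norm and obtains an absolutely continuous version; see also Hern\'andez and Possama\"i \cite{HP}. Lei and Pun \cite{LP} obtain bounded $t$-derivatives when the data have bounded Malliavin derivatives. Popier \cite{Po} studies the regularity of $p$, and Diaz-Lozano and Di Nunno \cite{DD} study regularity in $s$. We assume no Malliavin differentiability. We know of no earlier sharp pathwise exponent in $t$.

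Moment estimates give $1+\alpha$ derivatives in mean square, and Kolmogorov's criterion then loses half a derivative. We recover part of this loss by counting information. If a random vector of size $1$ is described by $k$ bits, then its martingale integrand has size at most about $\sqrt k$ in the maximum norm, whatever the dimension. Suppose that $\delta^{-1/\beta}$ bits describe $Z(\cdot,s)$ to accuracy $\delta$. The nonlinear part of the second differences of the driver, on a grid of $n$ points, has size $n^{-1-\alpha}$ and needs $n^{1/\beta}$ bits. This suggests $\sigma=1+\alpha-1/(2\beta)$. The loop is closed by $\beta=\sigma+1/2$, for which we prove that passing from a martingale to its integrand essentially preserves Euclidean entropy (Theorem \ref{mart}).

We do not decide the endpoint $\sigma=\sigma_\alpha$, and hence not whether \eqref{A2} holds for $\alpha=1/3$. Nor do we treat drivers containing $q(s,s)$ or $q(s,t)$, which occur in general adjoint equations.

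Section 2 contains the assumptions and some facts about metric entropy. Section 3 is devoted to the martingale estimates. In Section 4 we prove the smoothness theorem and then its sharpness. Section 5 applies the results to the dynamics of a Volterra recursive utility.

\section{Framework}

Let $\mathbb F$ be the augmented filtration of $B$ and $\tilde N$. To treat both noises at once, put $\mu=\delta_0+\nu$ and $M(ds,d\zeta)=dB(s)\delta_0(d\zeta)+\tilde N(ds,d\zeta)$. Let
\[
v(t,s,0)=q(t,s),\quad\Gamma(0)=(1,0);\qquad v(t,s,\zeta)=r(t,s,\zeta),\quad\Gamma(\zeta)=(0,\gamma(\zeta))\quad(\zeta\ne0).
\]
Then $Z=\int v\Gamma d\mu$. We use the following notation.

\begin{itemize}
\item For $2\le l<\infty$, $\|\cdot\|_l$ is the norm of $L^l(P)$, and $\|u\|_{\Hl}=\|(\int_0^T\!\int|u|^2d\mu\,ds)^{1/2}\|_l$. Estimates involving $l$ hold for every $l$, with constants depending on $l$.
\item A \emph{weight} is a process $\Lambda\ge1$ such that $\int_0^T\Lambda^2ds$ has all moments.
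\item $C^\sigma$ is the H\"older space on $[0,T]$. For $1<\sigma<2$ it consists of the functions with a $(\sigma-1)$-H\"older derivative.
\item The letter $n$ runs through $2,4,8,\dots$ On $\R^n$ we use the normalised norms $|x|_\rho=(\frac1n\sum_j|x_j|^\rho)^{1/\rho}$, $\rho\le\infty$, with unit balls $D_\rho$. Thus $|x|_2\le|x|_\infty\le\sqrt n|x|_2$. Vectors of $\R^n$ are multiplied coordinatewise.
\item For a compact symmetric convex $K\subset\R^n$, $\|x\|_K$ is its gauge, and $\|u\|_{\Hl(K)}$ is the $\Hl$ norm of $\|u\|_K$.
\item $a\lesssim b$ means that $a\le C_\varepsilon n^\varepsilon b$ for every $\varepsilon>0$, with $C_\varepsilon$ independent of $n$.
\end{itemize}

Fix $\alpha\in(0,1]$ and put $m=1+\alpha$ and $\beta_\alpha=\sigma_\alpha+\frac12$. Then $\beta_\alpha$ is the larger root of
\begin{equation}\label{root}
\beta=m+\frac12-\frac1{2\beta}.
\end{equation}
Since $\beta+1/(2\beta)$ increases on $[1,\infty)$, substitution shows that $m<\beta_\alpha<1+2\alpha$.

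\subsection{The assumptions}

\emph{Assumption H1}\newline
\emph{$F$ is an $\mathcal F_T$-measurable $C^3$ function on $[0,T]$, and $X$ is a predictable $\R^d$-valued process. Both $\|F\|_{C^3}$ and $\int_0^T|X|^2ds$ have all moments.}

\medskip\noindent
\emph{Assumption H2}\newline
\emph{The function $g(t,s,x,p,z)$, $(t,s)\in[0,T]^2$, is deterministic, Borel, uniformly Lipschitz in $(p,z)$ and $C^1$ in $(t,z)$. There is $C$ such that, for each $R\ge1$, the following holds on $\{|x|,|p|,|z|\le R\}$: $|g|+|\partial_tg|\le CR$, and $R^{-1}\partial_tg$ and $\partial_zg$ are $\alpha$-H\"older in all variables with constant $C$.}

\medskip\noindent
\emph{Assumption H3}\newline
\emph{$\gamma\in L^2(\nu)$ is bounded, and $1+\gamma(\zeta)\,\partial_{z_2}g\ge\varepsilon_0$ for some $\varepsilon_0>0$.}

\medskip
The factor $R$ allows linear drivers with coefficients depending on $t$. By a \emph{random driver} we mean one that also depends predictably on $\omega$ and satisfies the bounds of H2 uniformly, with H\"older continuity required only in $(t,z)$. This subsection and Subsection 4.1 apply to random drivers too.

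A BSVIE with Lipschitz driver and square integrable data has a unique square integrable solution \cite[Theorem 3.1]{AOY2}. Given $p$, solve for each $t$ the ordinary backward equation
\begin{equation}\label{family}
Y(t,u)=F(t)+\int_u^Tg\big(t,s,X(s),p(s),Z(t,s)\big)ds-\int_u^T\!\!\int v(t,s,\zeta)M(ds,d\zeta);\quad0\le u\le T.
\end{equation}
Then $p(t)=Y(t,t)$, and $v$ extends the solution of \eqref{bsvie} from $\{t\le s\}$ to the square. We work with this extension. The standard $L^2$ estimate gives $p(t)^2\le C\E[\Xi+\int_t^Tp^2ds\,|\,\mathcal F_t]$, where $\Xi=1+\|F\|_\infty^2+\int_0^T|X|^2ds$. By iteration, $p(t)^2\le C\E[\Xi|\mathcal F_t]$. Hence $1+|X|+|p|$ is a weight.

\begin{remark}
For $t>s$ one often defines $q(t,s)$ by the martingale representation of $p(t)$ instead. That extension need not be $C^1$ across the diagonal: $F=B(T)$ and $g=p$ give $q(t,s)=e^{T-\max(t,s)}$. So \eqref{A2} is understood for $t\le s$.
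\end{remark}

Let $a$ be predictable, with values in the closed convex hull of the values of $\partial_zg$. Let $L$ be the stochastic exponential of $\int\!\int a\cdot\Gamma\,dM$. By H3, all moments of $\sup_s(L+1/L)$ are bounded uniformly in $a$. Consider the linear equation
\begin{equation}\label{lin}
y(u)=\xi+\int_u^T\Big(a\cdot\!\int\tilde v\,\Gamma d\mu+f\Big)ds-\int_u^T\!\!\int\tilde v\,dM.
\end{equation}
The process $y+\int_0^\cdot f\,ds$ is a martingale under $L(T)dP$. Its predictable bracket is comparable with $\int\!\int\tilde v^2d\mu\,ds$. So the Burkholder and H\"older inequalities give
\begin{equation}\label{linest}
\|\tilde v\|_{\Hl}\le C\Big\||\xi|+\int_0^T|f|ds\Big\|_{4l}.
\end{equation}

\subsection{Differences and metric entropy}

Let $t_j=jT/n$. For a function $f$ put $(\Delta_nf)_j=f(t_j)-f(t_{j-1})$, $1\le j\le n$. Put $(\Delta_n^2f)_j=(\Delta_nf)_{j+1}-(\Delta_nf)_j$ for $j<n$, and $(\Delta^2_nf)_n=0$. Comparing successive polygonal interpolants, and their slopes, we get on the dyadic points
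\begin{equation}\label{FS}
\sup|f|\le|f(0)|+|f(T)|+\sum_n|\Delta_n^2f|_\infty,\qquad
n|\Delta_nf|_\rho\le|f(T)-f(0)|+C\sum_{n'\le n}n'|\Delta^2_{n'}f|_\rho .
\end{equation}
The same comparison shows that, for $\sigma\in(0,2)\setminus\{1\}$, $f$ has an extension to $[0,T]$ with
\begin{equation}\label{hold}
\|f\|_{C^\sigma}\le C\big(|f(0)|+|f(T)|+\sup_nn^\sigma|\Delta_n^2f|_\infty\big).
\end{equation}

Let $e_k(A)$ be the infimum of the radii for which $2^k$ balls cover the set $A$. For bounded $A\subset\R^n$ and $\rho\in\{2,\infty\}$ we take these balls in the norm $|\cdot|_\rho$ and put
\[
|A|_\rho=\sup_{x\in A}|x|_\rho,\qquad\cE_\rho(A)=|A|_\rho+\max_{1\le k\le n}\sqrt k\,e_k(A).
\]
Take successive differences of nearest points in the nets for $k=1,2,4,\dots,n$. This writes each $x\in A$, in a Borel way, as
\begin{equation}\label{chain}
x=x_*+\sum_kx_k,\quad x_k\in A_k,\qquad\#A_k\le4^k,\quad|A_k|_\rho\le\frac{C\cE_\rho(A)}{\sqrt k},\quad|x_*|_\rho\le\frac{C\cE_\rho(A)}{\sqrt n}.
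\end{equation}

\begin{lemma}\label{ent}
(i) $\cE_\rho(A)\le2\sqrt n|A|_\rho$.\newline
(ii) If $A$ is the sum or the union of $O(\log n)$ sets $A^i$, then $\cE_\rho(A)\lesssim\max_i\cE_\rho(A^i)$.\newline
(iii) If $A'\subset D_\infty$, then $\cE_\rho(A'A)\le C\cE_\rho(A)+C|A|_\rho\,\cE_\infty(A')$.\newline
(iv) $\cE_\rho(\conv A)\lesssim\cE_\rho(A)$.
\end{lemma}

\begin{proof}
Part (i) is clear, and (ii), (iii) follow by combining nets. For (iv) we use Maurey's sampling argument \cite{Pi2}. A point of $\conv A_k$ is the mean of a distribution on $A_k$. By a variance computation if $\rho=2$, and by Hoeffding's inequality if $\rho=\infty$, some average of $i$ samples lies within $C|A_k|_\rho\sqrt{(\log n)/i}$ of it. There are at most $4^{ki}$ such averages. Hence $\cE_\rho(\conv A_k)\lesssim\cE_\rho(A)$. Now apply (i) and (ii) to \eqref{chain}.
\end{proof}

\section{Martingales with values in a convex set}

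We bound integrands by means of uniformly convex functions, as in Pisier \cite{Pi}. Part (a) below is a chained form of the entropy bound for martingales of probabilities; see Neyman \cite{N}. We have not found part (b) in the literature. Its proof borrows from statistics the idea that the divergence of a convex projection acts as a dimension \cite{MW}.

\begin{theorem}\label{mart}
Let $K\subset\R^n$ be compact, symmetric and convex. The following estimates hold uniformly in $K$ and in all $K$-valued martingales $W=W(0)+\int\!\int u\,dM$.\newline
(a) $\|u\|_{\Hl(D_\infty)}\lesssim\cE_\infty(K)$.\newline
(b) There is a compact symmetric convex set $K'$, depending only on $K$, such that
\[
|K'|_2\le|K|_2,\qquad\cE_2(K')\lesssim\cE_2(K),\qquad\|u\|_{\Hl(K')}\lesssim1.
\]
\end{theorem}

\begin{proof}
Suppose that a martingale with integrand $u$ stays in a compact convex set. Let $U$ be $C^2$ near this set. Assume that on the set $U$ has oscillation at most $c$ and $D^2U[z,z]\ge\|z\|^2$ for some norm. It\^o's formula, with Taylor's formula for the jumps, gives
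\[
\E\Big[\int_S^T\!\!\int\|u\|^2d\mu\,ds\,\Big|\,\mathcal F_S\Big]\le2c
\]
for all stopping times $S$. By the energy inequality \cite[Chapter VI]{DM}, the $i$-th moment of the integral over $[0,T]$ is at most $i!(2c)^i$. Thus
\begin{equation}\label{bell}
\big\|\,\|u\|\,\big\|_{\Hl}\le C\sqrt c .
\end{equation}

\textbf{(a)} Decompose $W(T)$ by \eqref{chain}. The term with index $k$ takes at most $J=4^k$ values. The conditional probabilities of these values form a martingale $\pi$ in the simplex, with integrand $u^\pi$. The function $U(\pi)=\sum_i(\pi_i+1/J)\log(\pi_i+1/J)$ has oscillation at most $Ck$. By Cauchy--Schwarz, $D^2U[z,z]\ge\frac12(\sum_i|z_i|)^2$. The integrand of our term is at most $|A_k|_\infty\sum_i|u_i^\pi|$ in maximum norm. By \eqref{bell} it contributes at most $C\cE_\infty(K)$. The remainder $x_*$ obeys the same bound, by \eqref{bell} with $U(y)=\sum_jy_j^2$. There are $O(\log n)$ terms in all.

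\textbf{(b)} Assume $K\ne\{0\}$. Give $\R^n$ the inner product of $|\cdot|_2$, let $G$ be the corresponding standard Gaussian vector, and put $w=\E\sup_{y\in K}\langle G,y\rangle$. Symmetry gives $|K|_2\le Cw$. The bound for Gaussian maxima, applied to \eqref{chain}, gives Dudley's estimate $w\lesssim\cE_2(K)$.

For $k=1,2,4,\dots,n$ let $\varsigma=w/k$, $\delta=w/\sqrt k$ and
\[
U_k(y)=\frac1{2\delta^2}\,\E\,\mathrm{dist}(y+\varsigma G,K)^2 .
\]
For $y\in K$, the squared distance lies between $\varsigma^2|G|_2^2-2\varsigma\sup_{x\in K}\langle G,x-y\rangle$ and $\varsigma^2|G|_2^2$. Since $\varsigma w=\delta^2$, the smooth convex function $U_k$ has oscillation at most $1$ on $K$.

Let $\Pi$ be the metric projection onto $K$. It is a $1$-Lipschitz gradient of a convex function. So its derivative $\Pi'$ exists a.e., is symmetric and satisfies $0\le\Pi'\le I$. Differentiation and Gaussian integration by parts give
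\begin{equation}\label{hess}
\begin{split}
D^2U_k(y)&=\delta^{-2}\,\E[I-\Pi'(y+\varsigma G)],\\
\E\,\mathrm{tr}\,\Pi'(y+\varsigma G)&=\varsigma^{-1}\E\langle G,\Pi(y+\varsigma G)\rangle\le k .
\end{split}
\end{equation}
Define
\[
U(y)=\frac{|y|_2^2}{2|K|_2^2}+\sum_kU_k(y),\qquad S=\{z:\ D^2U(y)[z,z]\le1\text{ for some }y\in K\},
\]
and $K'=\conv S$. Then $|K'|_2\le|K|_2$, and $D^2U[z,z]\ge\|z\|_{K'}^2$ on $K$. By \eqref{bell}, $\|u\|_{\Hl(K')}\le C\sqrt{\log n}$.

It remains to cover $S$. Fix $k$. Let $z_1,\dots,z_J\in S$ be $7\delta$-separated, and let $y_1,\dots,y_J\in K$ be corresponding points in the definition of $S$. Let $\varphi_y$ be the density of $y+\varsigma G$, and put
\[
E_i=\{x:\ \langle(I-\Pi'(x))z_i,z_i\rangle\le4\delta^2,\ \ \mathrm{tr}\,\Pi'(x)\le4k\}.
\]
By \eqref{hess} and Markov's inequality, $\int_{E_i}\varphi_{y_i}\ge\frac12$.

Let $V(x)$ be the span of the eigenvectors of $\Pi'(x)$ with eigenvalue at least $\frac12$. If $x\in E_i$, then $\dim V(x)\le8k$ and $\mathrm{dist}(z_i,V(x))\le3\delta$. For fixed $x$, the projections of these $z_i$ onto $V(x)$ are therefore $\delta$-separated. By comparing volumes, $x$ belongs to at most $(1+2|K|_2/\delta)^{8k}\le(Ck)^{4k}$ of the sets $E_i$. Hence
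\[
\frac J2\le(Ck)^{4k}\int\sup_{y\in K}\varphi_y(x)\,dx
=(Ck)^{4k}\,\E\exp\sup_{y\in K/\varsigma}\big(\langle G,y\rangle-\tfrac12|y|_2^2\big)\le(Ck)^{4k}e^{k}.
\]
The last step is the McMullen--Vitale inequality \cite{V}: a bounded centred Gaussian process $(G_y)$ satisfies $\E\exp\sup_y(G_y-\frac12\E G_y^2)\le\exp\E\sup_yG_y$.

So $S$ is covered by $n^{Ck}$ balls of radius $7w/\sqrt k$. This gives $\cE_2(S)\lesssim w$, and Lemma \ref{ent}(iv) completes the proof.
\end{proof}

\section{Smoothness of solutions of BSVIEs}

\subsection{The equation for second differences}

Fix $\varpi=(s,x,p)$ and $f:[0,T]\to\R^2$. Let $(a_j^0,a_j)$ be the average of $(\partial_tg,\partial_zg)(\cdot,\varpi,\cdot)$ over the segment from $(t_{j-1},f(t_{j-1}))$ to $(t_j,f(t_j))$. The second difference of $t\mapsto g(t,\varpi,f(t))$ equals $a_j\cdot(\Delta_n^2f)_j+\cR_j(\varpi,f)$, where $\cR_n=0$ and
\[
\cR_j(\varpi,f)=(a^0_{j+1}-a^0_j)\,T/n+(a_{j+1}-a_j)\cdot(\Delta_nf)_{j+1},\qquad j<n.
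\]
Let $R\ge1$ bound $|x|$, $|p|$ and the three values of $|f|$ involved. Put $d_j=R/n+|(\Delta_nf)_j|+|(\Delta_nf)_{j+1}|$. Take a second pair $(\tilde\varpi,\tilde f)$ with the same bound $R$, and let $\epsilon=|\varpi-\tilde\varpi|+\sup|f-\tilde f|$. Then H2 gives
\begin{align}
|\cR_j(\varpi,f)|&\le C\min(d_j,d_j^m),\label{R1}\\
|\cR_j(\varpi,f)-\cR_j(\tilde\varpi,\tilde f)|&\le C(d_j+\tilde d_j)\,\epsilon^\alpha.\label{R2}
\end{align}
For \eqref{R2}, changing the averaged gradients costs $Cd_j\epsilon^\alpha$, and changing the last factor costs $C\tilde d_j^\alpha\min(\epsilon,d_j+\tilde d_j)$. We assert and use \eqref{R2} only for deterministic drivers.

Now insert $\varpi=(s,X(s),p(s))$ and $f=Z(\cdot,s)$, and write $a_j(s)$, $\cR_j(s)$ for the results. By \eqref{family}, $((\Delta_n^2Y)_j,(\Delta_n^2v)_j)$ solves \eqref{lin} with coefficient $a_j$, terminal value $(\Delta_n^2F)_j$ and source $\cR_j$.

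\begin{lemma}\label{apriori}
We have $\|v(t,\cdot)\|_{\Hl}\le C$, $\|v(t,\cdot)-v(t',\cdot)\|_{\Hl}\le C|t-t'|$ and $\|(\Delta_n^2v)_j\|_{\Hl}\le Cn^{-m}$. Consequently
\begin{equation}\label{start}
\|\Delta_n^2v\|_{\Hl(D_2)}\le Cn^{-m},\qquad\|\Delta_n^2v\|_{\Hl(D_\infty)}\le Cn^{1/2-m}.
\end{equation}
\end{lemma}

\begin{proof}
For the first two bounds, linearise \eqref{family} in $Z$ and apply \eqref{linest}. They give $\|(\int_0^Td_j^2ds)^{1/2}\|_l\le C/n$. Since $m\le2$, the third bound follows from \eqref{R1} and \eqref{linest}. Minkowski's inequality gives \eqref{start}.
\end{proof}

By \eqref{start} and \eqref{hold}, $v$ extends continuously from dyadic $t$, outside a predictable null set of $(s,\zeta,\omega)$. On that set we put $v=0$. By the lemma, this is a version of $v(t,\cdot)$ for every $t$. We fix it from now on.

\subsection{A sufficient condition for smoothness}

\begin{theorem}[Smoothness]\label{main}
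Assume H1--H3 with $1/3<\alpha\le1$. Then $q(\cdot,s)$ and $r(\cdot,s,\zeta)$ have versions in $C^\sigma$ for all $0<\sigma<\sigma_\alpha$, and
\[
\int_0^T\Big(\|q(\cdot,s)\|_{C^\sigma}^2+\int_{\R_0}\|r(\cdot,s,\zeta)\|^2_{C^\sigma}\,\nu(d\zeta)\Big)ds
\]
has all moments. In particular \eqref{A2} holds, with square integrable derivatives.
\end{theorem}

We say that $P(\beta)$ holds if there are a weight $\Lambda$ and a \emph{deterministic} symmetric convex set $\cK\subset C([0,T];\R^2)$ such that
\[
Z(\cdot,s)\in\Lambda(s)\cK\quad ds\times P\text{-a.e.},\qquad e_k(\cK)\le Ck^{-\beta}\ \text{ in the supremum norm}.
\]

\begin{lemma}\label{code}
Let $b>\frac12$. Suppose that deterministic compact symmetric convex sets $K_n\subset\R^n$ satisfy
\begin{equation}\label{bodies}
\cE_2(K_n)\lesssim n^{-b},\qquad\|\Delta_n^2v\|_{\Hl(K_n)}\lesssim1 .
\end{equation}
Then $P(\beta)$ holds for all $\beta<b+\frac12$.
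\end{lemma}

\begin{proof}
Take $\varepsilon>0$ with $b'=b-2\varepsilon>\frac12$. Since $\Gamma\in L^2(\mu)$,
\[
\Lambda(s)=1+|Z(0,s)|+|Z(T,s)|+\sum_n\sum_{i=1,2}n^{-\varepsilon}\|\Delta_n^2Z^i(\cdot,s)\|_{K_n}
\]
is a weight. Each component of $Z/\Lambda$ lies in the set of continuous $f$ with $|f(0)|,|f(T)|\le1$ and $\Delta_n^2f\in n^\varepsilon K_n$ for all $n$. Given $k\ge2$, we encode such an $f$, using a large constant $c$.

Record $f(0)$, $f(T)$ and the vectors $\Delta_n^2f$, $n\le k$, to accuracy $k^{-c}$. This takes $Ck\log k$ bits. For $k<n\le k^c$, use $k$ bits to locate $\Delta_n^2f$ within $Cn^{-b'}k^{-1/2}$ in $|\cdot|_2$. At most $k$ coordinates of the error exceed $Cn^{1/2-b'}/k$. Record their positions, and their values to that accuracy, with $Ck\log k$ further bits. For $n>k^c$, use only $|\Delta_n^2f|_\infty\le Cn^{1/2-b'}$.

In all we have used $Ck\log^2k$ bits. By \eqref{FS}, two functions with the same code differ by at most $Ck^{-b'-1/2}$.
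\end{proof}

The next result goes in the opposite direction.

\begin{proposition}\label{step}
Assume H1--H3. Let $\rho\in\{2,\infty\}$ and $0<\tau\le1<\beta$. Suppose that $P(\beta)$ holds and that, for some weight $\Lambda$,
\begin{equation}\label{slope}
|\Delta_nZ(\cdot,s)|_{m\rho}\le\Lambda(s)n^{-\tau}\quad\text{for all }n.
\end{equation}
Put
\begin{equation}\label{b}
b=\min\Big\{\tau\Big(m-\frac1{2\beta}\Big),\ \ \tau+\alpha\beta-\frac12,\ \ m-\frac12+\frac{\alpha\tau}\beta\Big\}.
\end{equation}
If $\rho=2$, there are sets $K_n$ satisfying \eqref{bodies}. If $\rho=\infty$, then $\|\Delta_n^2v\|_{\Hl(D_\infty)}\lesssim n^{-b}$.
\end{proposition}

\begin{proof}
\textbf{The data.} Enlarge the weight and pass to a subset of $\cK$. We may then assume that $\Lambda\ge|X|+|p|$, that the values of $\Lambda$ are powers of $2$, and that $\sup|f|\le1$ and $|\Delta_nf|_{m\rho}\le n^{-\tau}$ for $f\in\cK$. For $\lambda=1,2,4,\dots$ let
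\[
A^\lambda=\{\lambda^{-m}\cR((s,x,p),\lambda f):\ f\in\cK,\ s\in[0,T],\ |x|,|p|\le\lambda\}.
\]
This set is deterministic because $g$ is. With $R=\lambda$ we have $|d|_{m\rho}\le C\lambda n^{-\tau}$. The parameter $(s,x,p)/\lambda$ ranges over a bounded set of fixed dimension. So \eqref{R1} and \eqref{R2} give
\[
|A^\lambda|_\rho\le C\min(n^{-\tau m},\lambda^{-\alpha}),\qquad e_k(A^\lambda)\le C\min(n^{-\tau m},n^{-\tau}k^{-\alpha\beta}).
\]
The product of the last minimum with $\sqrt k$, $k\le n$, is largest at $k=n^{\tau/\beta}$ or at $k=n$. These two values give the first two terms of \eqref{b}. Hence $\cE_\rho(A^\lambda)\le Cn^{-b}$.

The sets with $\lambda>n^{3/\alpha}$ all lie in $Cn^{-3}D_\rho$, and there are $O(\log n)$ others. The set $\{\Delta_n^2f:\|f\|_{C^3}\le1\}$ consists of $n^{-2}$ times sampled bounded Lipschitz functions, so it has $e_k\le Cn^{-2}/k$. Let $A$ be the union of all these sets. Since $b\le\tau m\le2$, Lemma \ref{ent} gives
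\begin{equation}\label{A}
|A|_\rho\le Cn^{-\tau m},\qquad\cE_\rho(A)\lesssim n^{-b},\qquad\cR(s)\in\Lambda(s)^mA,\qquad\Delta_n^2F\in\|F\|_{C^3}A .
\end{equation}

\textbf{Freezing the coefficient.} Divide $\{1,\dots,n\}$ into $k_0=\lceil n^{\tau/\beta}\rceil$ consecutive blocks of comparable length. Let $\bar a_j$ be the value of $a_i$ at the first index $i$ of the block containing $j$. By H2 and Lemma \ref{apriori},
\[
\Big\|\Big(\int_0^T|a_j-\bar a_j|^2ds\Big)^{1/2}\Big\|_l\le Ck_0^{-\alpha}.
\]
Let $(\bar y_j,\bar v_j)$ solve \eqref{lin} with coefficient $\bar a_j$, terminal value $(\Delta_n^2F)_j$ and source $\cR_j$. The difference between the two equations has source $(a_j-\bar a_j)\cdot(\Delta_n^2Z)_j$. Apply \eqref{linest}, Cauchy--Schwarz and Lemma \ref{apriori}. In view of the third term of \eqref{b}, we get
\begin{equation}\label{err}
\|\Delta_n^2v-\bar v\|_{\Hl(D_2)}\le Cn^{-m}k_0^{-\alpha}\le Cn^{-b-1/2}.
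\end{equation}

\textbf{The sets $K_n$.} Let $\mathcal M$ consist of the vectors of $D_\infty$ that are constant on each block. Then $\cE_\infty(\mathcal M)\le C\sqrt{k_0}$, and $\sqrt{k_0}\,n^{-\tau m}\le Cn^{-b}$. By \eqref{A} and Lemma \ref{ent}, the set $K=\conv(\mathcal MA)$ satisfies $|K|_\rho\le Cn^{-\tau m}$ and $\cE_\rho(K)\lesssim n^{-b}$. With $K'$ from Theorem \ref{mart}, put
\[
K_n=K+\conv(\mathcal MK')+n^{-b-1/2}D_2\quad\text{if }\rho=2,\qquad K_n=n^{-b}D_\infty\quad\text{if }\rho=\infty .
\]
If $\rho=2$, then $\cE_2(K_n)\lesssim n^{-b}$, again by Lemma \ref{ent}. In both cases $K$ and $K_n$ are stable under multiplication by $\mathcal M$. Moreover $K\subset CK_n$ and $n^{-b-1/2}D_2\subset K_n$. By \eqref{err}, it remains to show that $\|\bar v\|_{\Hl(K_n)}\lesssim1$.

\textbf{The frozen equation.} Let $\theta_j=\bar a_j\cdot\Gamma$, and let $L_j$ be the stochastic exponential of $\int\!\int\theta_jdM$. The vectors $\theta$ and $L$ are constant on each block. The variable $L^*=\max_j\sup_s(L_j+1/L_j)$ is a maximum of $n$ variables with bounded moments of all orders. Hence $\|L^*\|_l\lesssim1$. By It\^o's formula,
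\[
W=L\bar y+\int_0^\cdot L\cR\,ds
\]
is a martingale, with integrand
\begin{equation}\label{u}
u=L_-\big((1+\theta1_{\{\zeta\ne0\}})\bar v+\theta\bar y_-\big).
\end{equation}
By \eqref{A}, $\|W(T)\|_K\le L^*(\|F\|_{C^3}+\int_0^T\Lambda^mds)$. Since $m\le2$, the right side has $L^l$ norm $\lesssim1$. By Doob's inequality, so has $\sup_s\|\bar y(s)\|_K$.

Given $\varepsilon>0$, split $W(T)$ according to whether $\|W(T)\|_K\le n^\varepsilon$ or not. Theorem \ref{mart} applies to $n^{-\varepsilon}$ times the first part. The second part is smaller than any power of $n$ in every $L^l$, and so is its integrand in $\Hl$. Therefore $\|u\|_{\Hl(K_n)}\lesssim1$. Finally, \eqref{u}, H3 and stability under $\mathcal M$ give
\[
\|\bar v\|_{K_n}\le CL^*\|u\|_{K_n}+C|\Gamma(\zeta)|\sup_s\|\bar y(s)\|_K .
\]
H\"older's inequality now yields $\|\bar v\|_{\Hl(K_n)}\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
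Write $\vartheta=1/(2\beta_\alpha)$, so that $\sigma_\alpha=m-\vartheta$. Since $\alpha>1/3$, we have $\beta_\alpha>3/2$ and $\vartheta<\alpha$. From \eqref{root} and $\beta_\alpha<1+2\alpha$,
\begin{equation}\label{ineq}
1+\alpha\beta_\alpha-\beta_\alpha=(\beta_\alpha-1)(\alpha-\vartheta)>0,\qquad m+\frac\alpha{\beta_\alpha}-\beta_\alpha=(1+2\alpha)\vartheta-\frac12>0 .
\end{equation}

First take $\rho=2$. We have $|x|_{2m}\le n^{\alpha/(2m)}|x|_2$ and $\sum_nn^{\alpha/(2m)-\alpha}<\infty$. So \eqref{start} and \eqref{FS} give \eqref{slope} with $\tau=1$. Let $\bar\beta$ be the supremum of the $\beta$ for which $P(\beta)$ holds. Lemma \ref{code} with $K_n=n^{-m}D_2$ shows that $\bar\beta\ge m$. Suppose that $\bar\beta<\beta_\alpha$. Proposition \ref{step} and Lemma \ref{code}, with $\beta\uparrow\bar\beta$, give
\[
\bar\beta\ge\min\Big\{m+\frac12-\frac1{2\bar\beta},\ \ 1+\alpha\bar\beta,\ \ m+\frac\alpha{\bar\beta}\Big\}.
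\]
Each of the three expressions, minus $\bar\beta$, is nonincreasing in $\bar\beta\ge1$, and the first strictly so. By \eqref{root} and \eqref{ineq} all three exceed $\bar\beta$. This contradiction shows that $\bar\beta\ge\beta_\alpha$.

Now take $\rho=\infty$. For $\beta=\beta_\alpha$ and $0\le\tau\le1$, the minimum in \eqref{b} is the first term, $\tau\sigma_\alpha$. Indeed, the terms are affine in $\tau$, the case $\tau=0$ follows from $\vartheta<\alpha$, and the case $\tau=1$ is \eqref{ineq}. Let $\bar\sigma$ be the supremum of the $b$ with $\|\Delta_n^2v\|_{\Hl(D_\infty)}\lesssim n^{-b}$. It is positive by \eqref{start}. By \eqref{FS}, condition \eqref{slope} holds for all $\tau<\min(\bar\sigma,1)$. Proposition \ref{step}, with $\beta\uparrow\beta_\alpha$, gives
\[
\bar\sigma\ge\min(\bar\sigma,1)\,\sigma_\alpha .
\]
As $\sigma_\alpha>1$, this forces $\bar\sigma\ge\sigma_\alpha$. We conclude by \eqref{hold}, after setting $v=0$ on one more null set.
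\end{proof}

\subsection{Sharpness of the exponent}

We use the drivers
\[
g_1(q)=\sin q,\qquad g_\alpha(q)=\sum_{i\ge0}2^{-im}\sin(2^iq)\quad(0<\alpha<1).
\]
They satisfy H2, because $g_\alpha'$ is a bounded $\alpha$-H\"older Weierstrass function. We take $X=0$ and $\gamma=0$.

\begin{theorem}[Sharpness]\label{sharp}
Let $0<\alpha\le1$. There is a free term $F$, of class $C^\infty$ in $t$ and such that every $\|F\|_{C^i}$ has all moments, with the following property. For the solution of
\[
p(t)=F(t)+\int_t^Tg_\alpha(q(t,s))ds-\int_t^Tq(t,s)dB(s),
\]
and for a.e.\ $s\in(T/3,2T/3)$ and $\omega$, the function $q(\cdot,s)$ is not $C^\sigma$ on $(0,s)$ for any $\sigma>\sigma_\alpha$. This holds for every version of $q$. In particular, \eqref{A2} fails if $\alpha<1/3$.
\end{theorem}

\begin{proof}
Write $g=g_\alpha$ and take $T=6\pi$. For other horizons one rescales the arguments of the trigonometric polynomials below, which changes only constants. We shall prescribe a rough $q$ for $2\pi<s\le4\pi$. We then choose $q$ at later times so that $\int g(q)ds$ cancels the roughness of $\int q\,dB$.

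\textbf{Step 1: producing a sine.} Let $I$ be a time interval of length $\ell$, and let the function $f(t)$ be known at its left end. Given $n$, we can choose $q$ on $I$ so that
\begin{equation}\label{gate}
\int_Ig(q(t,s))ds=\tfrac12\ell n^{-m}\sin f(t),\qquad\int_Iq(t,s)dB(s)=\sqrt\ell\,\big(\xi f(t)/n+\xi'\big).
\end{equation}
Here $\xi,\xi'$ are Wiener integrals of deterministic functions on $I$, with variances at most $C$. If $\alpha=1$, take $q=f$ on a subinterval of length $\ell/(2n^2)$ and $q=0$ elsewhere. If $\alpha<1$, take $q=f(t)/n+\phi(s)$, where $\phi:I\to[0,2\pi]$ carries normalised Lebesgue measure to $(1+\cos nx)dx/2\pi$. Integration against this measure selects the term $2^i=n$ of $g$.

\textbf{Step 2: producing a product.} Let $\chi(x)=\sum_{k\ge1}\chi_k\sin kx$ be smooth, with $\chi(x)=x$ on $[-1,1]$. For functions $h(t)$ and $\psi(t)$,
\[
\chi(h)\cos\psi=\tfrac12\sum_{k,\pm}|\chi_k|\sin\big(\mathrm{sgn}(\chi_k)(kh\pm\psi)\big).
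\]
Apply \eqref{gate} to each term, on disjoint intervals of length $\ell|\chi_k|$. Since $\sum k^2|\chi_k|<\infty$, we obtain within time $C\ell$
\begin{equation}\label{prod}
\int g(q)ds=\ell n^{-m}\chi(h)\cos\psi,\qquad\int q\,dB=\sqrt\ell\,\big(\xi_1h/n+\xi_2\psi/n+\xi_3\big).
\end{equation}
The $\xi_i$ are again Wiener integrals of deterministic functions, with bounded variances.

\textbf{Step 3: removing a polynomial.} Consider a sequence of random polynomials $Q(t)=\mathrm{Re}\sum_{j=1}^nc_je^{ijt}$ with $n\to\infty$, each known at some given deterministic time. We say that the sequence has \emph{order} $\beta$ if
\[
\Big\|\sum_j\lambda_jc_j\Big\|_l\le Cn^{-\beta-1/2}\Big(\sum_j|\lambda_j|^2\Big)^{1/2}\quad\text{for all }\lambda\in\mathbb C^n .
\]
Call $\beta$ \emph{removable} if every such sequence admits predictable integrands $q$ with three properties. They are supported on intervals that start at the given times and whose lengths tend to $0$. They satisfy $\sup_t\E\int q^2ds\to0$. Finally,
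\begin{equation}\label{rem}
Q+\int q\,dB-\int g(q)ds\longrightarrow0\quad\text{in }L^l(\Omega;C^i)\text{ for all }l,i.
\end{equation}
We claim that every $\beta>\beta_\alpha$ is removable.

Let $Q$ have order $\beta$. Let $n'\ge1$ divide $n$, put $J=n/n'$, and suppose that
\begin{equation}\label{cond}
n^{m-\beta}\sqrt J\le Cn^{-2\eta}\quad\text{for some }\eta>0 .
\end{equation}
With $P_k(t)=\sum_{j=1}^{n'}c_{kn'+j}e^{ijt}$ we have
\[
Q(t)=\sum_{k=0}^{J-1}\big[\mathrm{Re}(P_k)\cos(kn't)+\mathrm{Re}(iP_k)\cos(kn't-\pi/2)\big].
\]
Put $\ell=n^{-\eta}/J$. Write each of these $2J$ terms as $\ell n^{-m}h\cos\psi$, and apply \eqref{prod} to them one after another. The time used is $Cn^{-\eta}$. By \eqref{cond},
\[
\|h(t)\|_l\le C\ell^{-1}n^{m-\beta-1/2}\sqrt{n'}\le Cn^{-\eta}.
\]
In particular $\sup_t\E\int q^2ds\le Cn^{-\eta}$. A trigonometric polynomial of degree at most $n$ satisfies $\sup|h|^l\le Cn\int_0^{2\pi}|h|^ldt$. So the event that some $\sup|h|$ exceeds $1$ has probability smaller than any power of $n$. Off this event $Q=\int g(q)ds$. The moments of the $C^i$ norms of $Q-\int g(q)ds$ grow at most polynomially in $n$. Hence this difference tends to $0$ in every $L^l(\Omega;C^i)$.

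In $\int q\,dB$, the terms with $\xi_2,\xi_3$ add up to an affine function of $t$. Its coefficients are centred Gaussian with variance at most $CJ\ell=Cn^{-\eta}$, so it also tends to $0$. The terms with $\xi_1$ add up to a polynomial of degree $n'$,
\[
Q'=\ell^{-1/2}n^{m-1}\,\mathrm{Re}\sum_k(\xi^k+i\tilde\xi^k)P_k .
\]
The Gaussian variables $\xi^k,\tilde\xi^k$ are independent of $Q$. Conditioning on them, we find that the coefficients of $Q'$ satisfy, for $\sum|\lambda_j|^2=1$,
\begin{equation}\label{Qp}
\Big\|\sum_j\lambda_jc_j'\Big\|_l\le C\ell^{-1/2}n^{m-1}\sqrt J\,n^{-\beta-1/2}\le Cn^{-1}(n')^{-1/2}.
\end{equation}

If $\beta>m+\frac12$, then \eqref{cond} holds with $n'=1$, and $Q'\to0$ by \eqref{Qp}. So $\beta$ is removable. Next let $\beta'>1$ be removable and let $\beta>m+\frac12-\frac1{2\beta'}$. Take for $n'$ the largest power of $2$ not exceeding $n^{1/\beta'}$. Then \eqref{cond} holds, and $Q'$ has order $\beta'$ by \eqref{Qp}. We remove $Q'$ on the following time interval, so $\beta$ is removable. The iterates of $\beta'\mapsto m+\frac12-\frac1{2\beta'}$, started at $m+\frac12$, decrease to $\beta_\alpha$. This proves the claim.

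\textbf{Step 4: the example.} Choose $5/2>\beta^k\downarrow\beta_\alpha$ strictly, and disjoint intervals $I_k\subset(4\pi,6\pi)$. Put
\[
\kappa_k(x)=n_k^{-\beta^k-1/2}\sum_{j=1}^{n_k}\cos jx,\qquad Q_k(t)=\int_{2\pi}^{4\pi}\kappa_k(t-s)dB(s).
\]
For fixed $k$ and $n_k\to\infty$, the polynomials $Q_k$ have order $\beta^k$. So we can choose $n_k$, growing as fast as we wish, and $q_k$ supported in $I_k$, such that $\sup_t\E\int q_k^2ds\le2^{-k}$ and
\[
F_k=Q_k+\int q_kdB-\int g(q_k)ds
\]
has norm at most $2^{-k}$ in $L^{2k}(\Omega;C^k)$. Define
\[
F=\sum_kF_k,\qquad\kappa=\sum_k\kappa_k,\qquad q(t,s)=\kappa(t-s)1_{(2\pi,4\pi]}(s)+\sum_kq_k(t,s).
\]
The series for $\kappa$ converges uniformly, and $F$ has the required smoothness. Since $g(0)=0$, we have $F=\int_0^Tq\,dB-\int_{4\pi}^Tg(q)ds$. Therefore
\[
p(t):=F(t)+\int_t^Tg(q)ds-\int_t^Tq\,dB=\int_0^tq(t,s)dB(s)+\int_t^{4\pi}g(q(t,s))ds,
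\]
where the last integral is oriented. This is $\mathcal F_t$-measurable, because $q$ is deterministic for $s\le4\pi$. So $(p,q)$ is the solution.

The function $\kappa$ is even and has nonnegative Fourier coefficients. Hence
\[
2\kappa(0)-\kappa(1/n_k)-\kappa(-1/n_k)\ge c\,n_k^{1/2-\beta^k}.
\]
As $\beta^k-\frac12\to\sigma_\alpha<2$, the function $q(\cdot,s)$ is not $C^\sigma$ near $t=s-2\pi$ for any $\sigma>\sigma_\alpha$. For a.e.\ $(s,\omega)$, any other version agrees a.e.\ in $t$ with this continuous function, so it is not $C^\sigma$ either.
\end{proof}

\begin{theorem}[Random drivers]\label{random}
Let $0<\alpha\le1$. Assume H1 and H3, and let $g$ be a random driver. Then the $C^\sigma$ estimate of Theorem \ref{main} holds for $0<\sigma<\alpha+\frac12$. There are such data, with $F$ of class $C^\infty$, for which $q(\cdot,s)$ is not $C^\sigma$ on $(0,s)$ for any $\sigma>\alpha+\frac12$, on a set of $(s,\omega)$ of positive measure. For $\alpha=1$ the driver can be chosen with bounded derivatives of all orders in $q$.
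\end{theorem}

\begin{proof}
The first statement follows from \eqref{start} and \eqref{hold}. For the second, we show that every $\beta=m+2\eta>m$ becomes removable when we may choose the driver.

Let $Q$ have order $\beta$ and let $E=\{\sup|Q|\le n^{-m-\eta}\}$. As in Step 3, $P(E^c)$ is smaller than any power of $n$. If $\alpha<1$, take $q=t$ and $g(z)=1_EQ(z)/\ell$ on an interval of length $\ell=n^{-\eta}$. If $\alpha=1$, take $q=nt$ and $g(z)=1_EQ(z/n)/\ell$ on an interval of length $\ell=n^{-2-\eta}$. Bernstein's inequality gives the required uniform bounds on $g$. The left side of \eqref{rem} is $Q1_{E^c}+n^{-\eta/2}\xi t$, with $\xi$ standard Gaussian, and it tends to $0$. Now repeat Step 4 with $\beta^k\downarrow m$, and with $g=0$ outside the chosen intervals.
\end{proof}

\section{The dynamics of a Volterra recursive utility}

Let $c$ be a predictable consumption rate such that $\int_0^Tc^2ds$ has all moments. We add to the Volterra recursive utility of \cite{AOY} a term that describes ambiguity about the drift of $B$:
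\[
p(t)=\E\Big[F(t)+\int_t^T\Big\{\varphi(t,s,p(s),c(s))+\min_{|\theta|\le1}\Big(\theta q(t,s)+\frac{|\theta|^a}a\Big)\Big\}ds\,\Big|\,\mathcal F_t\Big].
\]
Let $F$ satisfy H1, let $\varphi$ have bounded first and second derivatives, and let $a\ge2$. The derivative of the minimum in $q$ is $-\mathrm{sgn}(q)\min(1,|q|^{1/(a-1)})$. So H2 holds with $\alpha=1/(a-1)$, and Theorem \ref{main} gives \eqref{A2} for all $a<4$. Kolmogorov's criterion covers only $a<3$.

The following result applies to these utilities. Part (i) is the differential form for which \eqref{A2} was introduced. Absolute continuity in $t$ is already enough for it; compare \cite{H,HP}. Part (ii) gives the sharp rate at which the volatility $v(s,s)$ is recovered, by linear extrapolation, from $n$ of the equations \eqref{family}.

\begin{theorem}
Assume H1--H3 with $1/3<\alpha\le1$, and put $\hat g(t,s)=g(t,s,X(s),p(s),Z(t,s))$.\newline
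(i) The process $p$ has a version with
\[
\begin{split}
dp(t)={}&\Big(\E\Big[F'(t)+\int_t^T\partial_t\hat g(t,s)ds\,\Big|\,\mathcal F_t\Big]-\hat g(t,t)\Big)dt\\
&+q(t,t)dB(t)+\int_{\R_0}r(t,t,\zeta)\tilde N(dt,d\zeta).
\end{split}
\]
(ii) For $t_j<s\le t_{j+1}$ and $j\ge1$, let
\[
v_n(s)=v(t_j,s)+\frac{s-t_j}{T/n}\big(v(t_j,s)-v(t_{j-1},s)\big).
\]
Then $\|(v(s,s)-v_n(s))1_{\{s>t_1\}}\|_{\Hl}\le Cn^{-\sigma}$ for every $\sigma<\sigma_\alpha$. There are data for which this fails for every $\sigma>\sigma_\alpha$.
\end{theorem}

\begin{proof}
(i) By \eqref{family},
\[
p(t)=Y(t,0)-\int_0^t\hat g(t,s)ds+\int_0^t\!\!\int v(t,s)dM .
\]
Insert $v(t,s)=v(s,s)+\int_s^t\partial_tv(u,s)du$, and likewise for $\hat g$. Theorem \ref{main} justifies the stochastic Fubini theorem. We obtain the stated martingale part, and the drift
\[
-\hat g(t,t)+\partial_tY(t,0)-\int_0^t\partial_t\hat g(t,s)ds+\int_0^t\!\!\int\partial_tv(t,s)dM .
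\]
Now differentiate \eqref{family} at $u=0$ with respect to $t$, in $L^2$, and condition on $\mathcal F_t$. This identifies the last three terms with the conditional expectation.

(ii) For $1<\sigma<\sigma_\alpha$, Taylor's formula bounds the error by $Cn^{-\sigma}\|v(\cdot,s,\zeta)\|_{C^\sigma}$, and Theorem \ref{main} applies.

For the converse, take the example of Theorem \ref{sharp}, with $n=n_k$ and $s=t_j+xT/n\in(2\pi,4\pi)$. Let $\Phi(x)=\sin(Tx)/(Tx)$. By convergence of Riemann sums, $\kappa_k$ contributes to the error the amount
\[
n^{1/2-\beta^k}\big(1-(1+x)\Phi(x)+x\Phi(1+x)+o(1)\big),
\]
uniformly in $x\in(0,1]$. The limit of the bracket equals $1$ at $x=1$. So this contribution has norm at least $cn^{1/2-\beta^k}$. The earlier terms of $\kappa$ form a fixed smooth function and contribute $O(n^{-2})$. Since $\beta^k<5/2$, both they and the later terms are negligible if the $n_k$ grow fast enough.
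\end{proof}

\end{document}
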